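# A TIME–SAMPLE TRADE-OFF FOR VARIABLE SELECTION UNDER COVARIANCE SPARSITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider a linear model with $p$ jointly Gaussian predictors, of which $s$ are true variables. Suppose that the covariance matrix of the true variables is nonsingular with $m$ nonzero entries, and that at most $ds$ irrelevant variables are correlated with them. The covariances and their zero pattern are unknown. Given $s$, $d$ and any $1\le\ell\le s$, we attain the selection and prediction guarantees of best subset selection, up to constants, from order $(s+m/\ell)\log p+m\log s$ observations. The procedure takes $n(Kd)^sp^{2\ell+2}$ operations, where $K$ is an absolute constant. It needs no irrepresentable condition, eigenvalue bound, or lower bound on the nonzero correlations. For row-sparse covariances and $p\ge s^5$, a lower bound for low-degree polynomials shows the same trade-off between sample size and the exponent of $p$. Under the randomized exponential time hypothesis, selection requires time exponential in $s\log(d+1)$. Finally, prediction with an arbitrary Gaussian design and sparse zero–one coefficients reduces to prediction under covariance sparsity, with irrepresentable index at most $1+\eta$ for any $\eta>0$.

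*Key words and phrases:* Best subset selection, computational lower bound, covariance sparsity, covariance thresholding, irrepresentable condition, random design.

## 1. Introduction

When predictors are strongly dependent, the true variables of a regression can often be identified from few observations, but only by a search over all subsets. This paper asks how much of that search covariance sparsity removes, and at what sample size. We observe $n$ independent copies of
$$Y=X^T\beta^*+\epsilon,\qquad X\sim N(0,\Sigma),\quad \epsilon\sim N(0,\sigma^2),\tag{1.1}$$
where $X\in\mathbb R^p$ is independent of $\epsilon$ and $\Sigma=(\sigma_{ij})$ is unknown. Let $S$ be the support of $\beta^*$ and $C$ its complement. Throughout, $|S|\le s$, $2\le s<p$, and $\Sigma_{SS}$ is nonsingular.

Jeng and Daye (2011) proposed exploiting zeros of $\Sigma$ by thresholding the sample covariance matrix inside the lasso. They measured sparsity by $d^*_{SS}$ and $d^*_{CS}$, the largest numbers of nonzero entries in a row of $\Sigma_{SS}$ and of $\Sigma_{CS}$, and left $\Sigma_{CC}$ free. Their consistency theorem keeps the irrepresentable condition $\|\Sigma_{CS}\Sigma_{SS}^{-1}\|_\infty\le1-\eta$ (Zhao and Yu 2006) and requires $n\gg s^2\log p$. For a Gaussian design that satisfies this condition and has a well-conditioned $\Sigma_{SS}$, the lasso already succeeds with order $s\log p$ observations (Wainwright 2009). We therefore drop both the irrepresentable condition and the conditioning assumption.

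We also leave $\Sigma_{CC}$ free, and describe sparsity by the number $m$ and an integer $d\ge1$ such that
$$m=\#\{(i,j)\in S\times S:\sigma_{ij}\ne0\},\qquad \#\{j\in C:\sigma_{ij}\neq0\text{ for some }i\in S\}\le ds.\tag{1.2}$$
Note that $m\le s\,d^*_{SS}$.

An example shows the difficulty. Let the $Z_j$ and $W_j$ be independent standard normal variables, with indices modulo $s$, and put
$$X_j=Z_j-Z_{j+1}+\tau W_j,\qquad Y=(\tau\sqrt s)^{-1}\textstyle\sum_{j\le s}X_j+\epsilon .$$
The signal has variance one and $d^*_{SS}\le3$. Yet, for small $\tau$, every proper subset of the true variables is almost independent of $Y$. Thresholding finds this particular cycle. However, the sums over several such cycles can themselves be nearly collinear through covariances of size $\tau^2$, and this can recur at further scales. The relevant zero pattern is then invisible to entrywise thresholding.

Our main result is a trade-off that holds in spite of this. Suppose that $d^*_{SS}\log s\le\log p$ and that $n$ exceeds a constant multiple of $s\log p$. Then the guarantees of best subset selection are attained in
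$$n\,(Kd)^s\;p^{\,K(1+m\log p/n)}\tag{1.3}$$
operations. The exponent of $p$ is bounded once $n$ is of order $m\log p$, and is of order at most $d^*_{SS}$ at $n\asymp s\log p$. We give a lower bound for each of the two main factors in (1.3). The one for the power of $p$ holds for low-degree polynomials. The one for $d^s$ is conditional on the randomized exponential time hypothesis.

Several earlier methods use a sparse covariance graph. Das and Kempe (2008) treat subset selection for known covariances with special graphs, such as trees and bands. Graphlet screening (Jin, Zhang and Zhang 2014) searches connected subgraphs of a thresholded Gram matrix, and is optimal in a model where the support splits into small components. Bühlmann, Rütimann, van de Geer and Zhang (2013) merge predictors by canonical correlation before fitting a group lasso. We borrow their idea of merging and then orthonormalizing.

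For ill-conditioned designs, Kelner, Koehler, Meka and Rohatgi (2023, 2024) handle a few outlying eigenvalues or latent factors. Chandrasekaran, Meka and Stavropoulos (2025) handle prediction for a uniformly random support. Here the support is fixed, and $\Sigma$ may have any number of small eigenvalues. Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) used a negatively spiked covariance to give low-degree evidence that about $s^2$ observations can be necessary, and our low-degree bound builds on their model. Trade-offs obtained by enumerating small subsets are known for sparse principal components (Ding, Kunisky, Wein and Bandeira 2019). Barriers in terms of restricted eigenvalues appear in Zhang, Wainwright and Jordan (2014) and Gao and Aragam (2025).

Section 2 describes the procedure. Section 3 states its guarantees and the lower bounds. Section 4 discusses limitations, and all proofs are in the Appendix.

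## 2. Covariance-Thresholded Merging

Write $\mathbf X$, $\mathbf y$ and $\boldsymbol\epsilon$ for the data matrix, responses and errors. For $A\subset\{1,\dots,p\}$, let $P_A$ be the projection onto the span of the columns $\mathbf X_A$, and let $RSS(A)=\|\mathbf y-P_A\mathbf y\|^2$. The symbols $c,K,K_1,\dots$ denote positive absolute constants. The inputs are $s$, $d$ and an integer $1\le\ell\le s$. Put
$$\bar\ell=\max\{\ell,\lceil s/\log p\rceil\},\qquad \omega=p^{-6}.$$

### 2.1. Thresholded Scores for Groups of Clusters

The procedure maintains a partition of a set of predictors into *clusters*. For a cluster $U$, let $Q_U$ be the orthonormal basis obtained from $\mathbf X_U$ by the Gram–Schmidt process.

Let $\mathcal N_k$ consist of the normalizations of the nonzero integer vectors in $\mathbb R^k$ of length at most $8\sqrt k$. Rounding $7\sqrt k\,v$ for a unit vector $v$ shows that $\mathcal N_k$ is a $1/7$-net of the sphere. A volume comparison gives $|\mathcal N_k|\le36^k$.

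A *group* is a set $G=\{(U_1,z_1),\dots,(U_k,z_k)\}$ with the following properties.

1. The $U_i$ are distinct clusters, and $\sum_i|U_i|\le s$.
2. Each $z_i$ belongs to the net of dimension $\operatorname{rank}(\mathbf X_{U_i})$.
3. The Gram matrix of the unit vectors $u_i=Q_{U_i}z_i$ has spectral norm at most $4$.

Every nonempty subset of a group is a group. The *weight* of $G$ is
$$w(G)=\prod_{i}\frac{\omega}{p\,36^{|U_i|}}\ \prod_{i<j}\psi\big(\sqrt n\,u_i^Tu_j\big),\qquad \psi(t)=1-\frac1{s^2}+\frac{e^{t^2/98}}{7s^2}.\tag{2.1}$$

Two properties of $\psi$ matter. First, its logarithm dominates a soft threshold of $t^2$:
$$\log\psi(t)\ge\{t^2/98-\log(7s^2)\}_+-2/s^2.\tag{2.2}$$
On the scale of correlations the threshold is of order $\sqrt{\log s/n}$. This can be far below the usual level $\sqrt{\log p/n}$, so correlations that are insignificant individually can accumulate within a group. Second,
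$$\psi(t)=E\exp(bt-24b^2),\tag{2.3}$$
where $b$ is standard normal with probability $s^{-2}$ and zero otherwise. This identity will keep independent clusters apart.

### 2.2. Computations

ALGORITHM: Covariance-thresholded merging

Carry out Steps 1–3 independently $\lceil\{e(d+1)\}^s\log p\rceil$ times.

1. Retain each predictor with probability $1/(d+1)$. Make each retained predictor a cluster.
2. For $k=2,\dots,\min(2\bar\ell,s)$ in turn, let $W_k$ be the total weight of the groups with $k$ members. Draw such a group $G$ with probability $w(G)/\max(\omega,W_k)$, and draw nothing with the remaining probability. If a group is drawn, merge its clusters and restart this step. If no value of $k$ yields a group, go to Step 3.
3. Start from $A=\emptyset$. While $|A|<s$ and unused clusters remain, add to $A$ an unused cluster $U$ that maximizes $\|P_U(\mathbf y-P_A\mathbf y)\|^2/|U|$, breaking ties in a fixed order. Record every set $A$ visited that has $|A|\le s$.

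Return a least squares estimate $\hat\beta$ on the recorded set with the smallest $RSS$.

Step 1 is the random separation device of Cai, Chan and Chan (2006). The randomization in Step 2 has a different purpose. With a fixed cutoff, many groups of irrelevant clusters could lie just below the cutoff, and a chance correlation with a true cluster could push one of them over. Drawing in proportion to weight, with smaller groups first, makes such a merge unlikely.

We count operations on real numbers, including elementary functions, at unit cost. Step 2 makes at most $p$ passes, each over at most $36^sp^{2\bar\ell}$ groups. Since $p^{2\bar\ell}\le e^{2s}p^{2\ell}$, the whole procedure takes at most $n(Kd)^sp^{2\ell+2}$ operations.

## 3. Theoretical Results on Variable Selection

### 3.1. Sign Consistency of Covariance-Thresholded Merging

For a sufficiently large $K_0$, assume that
$$n\ge K_0\{(s+m/\ell)\log p+m\log s\}.\tag{3.1}$$

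Call a repetition *separating* if Step 1 retains all of $S$ and no irrelevant variable correlated with $S$. A group is *mixed* if it involves both true and irrelevant variables. The *ideal run* of Step 2 is the run in which mixed groups are given weight zero.

**Lemma 3.1.** *In a separating repetition, Step 2 can be coupled with its ideal run so that the two agree with probability at least $1-2p^{-3}$.*

Call a partition of $S$ *stable* if every group formed from between $2$ and $2\bar\ell$ of its clusters has weight less than one. The ideal run ends with a stable partition of $S$. The next lemma says that stability confines serious collinearity to the inside of clusters. It is the only place where $m$ enters.

**Lemma 3.2.** *Under (3.1), with probability at least $1-2/p$, every stable partition $\mathcal U$ of $S$ satisfies*
$$\sum_{U\in\mathcal U}\|P_Uv\|^2\ge\tfrac38\|P_Sv\|^2\qquad\text{for all }v\in\mathbb R^n.$$

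**Lemma 3.3.** *Under (1.2) and (3.1), with probability at least $1-K/p$, some recorded set $A_0\subset S$ satisfies*
$$RSS(A_0)-RSS(S)\le K_1\sigma^2|S\setminus A_0|\log p.$$

Exact selection also requires identifiability. When $|S|=s$, define
$$\Delta=\min_{|A|\le s,\ A\ne S}\ \ \min_{\operatorname{supp}(\beta)\subset A}\frac{(\beta-\beta^*)^T\Sigma(\beta-\beta^*)}{|S\setminus A|}.$$
This is the population version of the separation margin that governs best subset selection (Shen, Pan and Zhu 2012; Guo, Zhu and Fan 2020).

**Theorem 3.1.** *Assume (1.1), (1.2) and (3.1). The algorithm takes at most $n(Kd)^sp^{2\ell+2}$ operations. With probability at least $1-K/p$,*
$$(\hat\beta-\beta^*)^T\Sigma(\hat\beta-\beta^*)\le K\sigma^2\,\frac{s\log p}{n}.$$
*If also $|S|=s$ and $\Delta>K\sigma^2\log p/n$, then $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta^*)$ on the same event.*

The constants do not depend on $\Sigma$, $\beta^*$ or $\sigma$. With $\ell=1$, order $s\,d^*_{SS}\log p$ observations suffice, and the time is polynomial whenever $s\log(d+1)=O(\log p)$. If $d^*_{SS}\log s\le\log p$, the last term of (3.1) is at most $s\log p$. Taking $\ell$ of order $1+m\log p/n$ then gives (1.3).

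### 3.2. Lower Bounds

We first consider the exponent of $p$. The next theorem applies even when the whole of $\Sigma$ is sparse.

**Theorem 3.2.** *Let $4\le d^*\le s$, $p\ge s^5$ and $n\ge s\log p$. There are centered Gaussian laws $\mathbb P_0$ and $\{\mathbb P_A\}$ of $(X,Y)$, finitely many in all, with the following properties.*

*(a) Under each law, $\operatorname{Var}(Y)=1$ and $\Sigma$ is nonsingular with at most $d^*$ nonzero entries per row.*

*(b) Under $\mathbb P_0$, $\beta^*=0$. Under each $\mathbb P_A$, $|S|\le s$, $\Sigma_{CS}=0$ and $\sigma^2\le4/5$.*

*(c) Let $\bar E$ denote expectation when $A$ is uniform and the $n$ observations are drawn from $\mathbb P_A$. Every polynomial $f$ in the data of degree at most $c\,sd^*(\log p)^2/n$ satisfies*
$$|\bar Ef-E_0f|\le2p^{-1/24}(\operatorname{Var}_0f)^{1/2}.$$

An accurate predictor would distinguish the two hypotheses on held-out data. The low-degree heuristic reads failure at degree $D$ as a running time of roughly $e^D$ or more (Hopkins 2018; Kunisky, Wein and Bandeira 2019). Here that is $p^{\,c\,sd^*\log p/n}$, which matches (1.3) with $m=sd^*$. The theorem itself concerns polynomials only.

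We next consider the factor $(Kd)^s$. The randomized exponential time hypothesis states that, for some $c_0>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{c_0N})$. In the following statement, an algorithm may read as many observations and digits as its running time allows.

**Theorem 3.3.** *Under that hypothesis there is $c>0$ such that the following holds for every fixed $d\ge1$. No algorithm running in time $(d+1)^{cs}p^{O(1)}$ recovers $S$ with probability at least $2/3$ in all models (1.1)–(1.2) with $|S|=s$, $\Sigma_{SS}=I$, $\sigma=0$ and $\Delta>0$.*

### 3.3. Comparison with the Lasso

The lasso is fast and accurate when $\Sigma_{SS}$ is well conditioned and the irrepresentable index is at most $1-\eta$. One might hope that covariance sparsity permits a fast method at index $1+\eta$, at least for prediction, where the estimate need not be sparse. The next theorem shows that such a method would also work for arbitrary Gaussian designs.

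**Theorem 3.4.** *Let $V\sim N(0,\Omega)$ in $\mathbb R^q$, where $q\ge2$ and $\Omega$ is arbitrary with $\Omega_{jj}\le1$. Let $Y_0=V^T\theta^*+\epsilon_0$, where $\theta^*\in\{0,1\}^q$ has $k$ ones and $\epsilon_0\sim N(0,\sigma_0^2)$ is independent of $V$, with $\sigma_0>0$. Fix $n$, $d\ge1$ and $\eta,\delta\in(0,1)$.*

*There is a randomized polynomial-time map, using no knowledge of $\Omega$, $\theta^*$ or $\sigma_0$, that turns $n$ observations of $(V,Y_0)$ into a data set within total variation distance $\delta$ of $n$ observations from a model (1.1)–(1.2). That model satisfies*
$$|S|=s=k\Big\lceil\frac{\log q}{\log(d+1)}\Big\rceil,\qquad p\le2k(d+1)q,\qquad d^*_{SS}\le3,\qquad d^*_{CS}\le2,$$
$$1\le\sigma_{jj}\le1+\eta,\qquad\|\Sigma_{SS}-I\|\le\eta,\qquad\|\Sigma_{CS}\Sigma_{SS}^{-1}\|_\infty\le1+\eta.$$
*Moreover, there is a known linear map $\beta\mapsto\theta$ such that, for all $\beta\in\mathbb R^p$,*
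$$\frac{(\theta-\theta^*)^T\Omega(\theta-\theta^*)}{\sigma_0^2}\le2\,\frac{(\beta-\beta^*)^T\Sigma(\beta-\beta^*)}{\sigma^2}.$$

For $d<q$ we have $q^k\le(d+1)^s\le q^{2k}$. Thus the factor $(Kd)^s$ corresponds to exhaustive search in the original problem. Whether that search can be avoided for general designs was asked by Kelner et al. (2023) and Chandrasekaran et al. (2025). The reduction places all of the difficulty in $\Sigma_{CC}$, a block that the irrepresentable index ignores.

## 4. Conclusion and Further Discussions

The two kinds of covariance sparsity in (1.2) play different roles. Sparsity between true and irrelevant variables replaces the search factor $p^s$ by $(Kd)^s$. Sparsity among the true variables sets the sample size, of order $s\,d^*_{SS}\log p$, at which the remaining exponent of $p$ becomes bounded. This interpolates between $s\log p$ for independent predictors and the quadratic sample size associated with a dense negative spike.

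Our results use Gaussian predictors and exact zeros in $\Sigma$, and the constants have not been chosen for practical use. Two questions are left open. The first is the trade-off for $n$ below $m\log s$. The second is whether prediction becomes polynomial-time for all $s$ when $\Sigma_{CC}$ is exactly sparse as well, a case that Theorem 3.4 does not cover.

## 5. Appendix

Write $\|b\|_\Sigma^2=b^T\Sigma b$ and $\hat\Sigma=\mathbf X^T\mathbf X/n$.

### 5.1. Preliminary Lemmas

The first lemma collects standard bounds. Part (a) follows from the singular value bounds for Gaussian matrices and a union bound over supports, and part (b) from the Hanson–Wright inequality (Vershynin 2018, Chapters 4 and 6). Part (c) follows from Lemma 2.2 of Dasgupta and Gupta (2003).

**Lemma 5.1.** *(a) If $n\ge K_0s\log p$, then with probability at least $1-1/p$,*
$$\tfrac67\|b\|_\Sigma^2\le\|\mathbf Xb\|^2/n\le\tfrac87\|b\|_\Sigma^2\quad\text{whenever }|\operatorname{supp}(b)|\le2s.\tag{5.1}$$

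*(b) Let $\xi_1,\dots,\xi_n$ be independent $N(0,\Gamma)$ vectors with $\|\Gamma\|\le3$, and let $\|B\|_F\le1$. Then*
$$P\Big(\Big|n^{-1}\sum_t\xi_t^TB\xi_t-\operatorname{tr}(\Gamma B)\Big|>1/14\Big)\le2e^{-cn}.$$

*(c) Let $u$ be uniform on the unit sphere of $\mathbb R^n$, and let $\Pi$ be a fixed orthogonal projection of rank at most $k$. Then $P(\|\Pi u\|^2>20k\log p/n)\le p^{-5}$.*

**Lemma 5.2.** *If $O$ is a Haar-distributed $n\times n$ orthogonal matrix and $M$ is fixed, then $E\exp\{\sqrt n\operatorname{tr}(OM)\}\le\exp(\tfrac32\|M\|_F^2)$.*

*Proof.* A standard Gaussian matrix has the polar form $OT$, with $T$ independent of $O$ and $ET=\gamma I$. We have $E\operatorname{tr}T^2=n^2$ and $E\operatorname{tr}T^4=n^2(2n+1)\le3n^3$, so Hölder's inequality gives $\gamma^2\ge n/3$. By Jensen's inequality, conditionally on $O$,
$$E\exp\{\sqrt n\operatorname{tr}(OM)\}\le E\exp\{(\sqrt n/\gamma)\operatorname{tr}(OTM)\}=\exp\{n\|M\|_F^2/(2\gamma^2)\}.\qquad\Box$$

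**Lemma 5.3.** *Let $(g_{ij})$ be a symmetric nonnegative matrix with zero diagonal and at most $s$ rows. Suppose that $\sum_{i<j;\ i,j\in J}g_{ij}\le H$ whenever $|J|\le2\bar\ell$. Then, for every set $\mathcal E$ of at most $m$ ordered pairs and every unit vector $x\ge0$,*
$$\sum_{(i,j)\in\mathcal E}x_ix_j\sqrt{g_{ij}}\le\frac{\sqrt{2mH}}{\bar\ell}+2\sqrt{2H\lceil s/\bar\ell\rceil}.$$

*Proof.* Let $a$ and $b$ have entries in $[0,1]$, with each vector summing to at most $\bar\ell$. The extreme points of this set are indicators of sets of size at most $\bar\ell$. Hence $\sum a_ib_jg_{ij}\le2H$.

Let $J=\{i:x_i^2>1/\bar\ell\}$, so that $|J|\le\bar\ell$. Take $a_i=b_i=\bar\ell x_i^2\,1(i\notin J)$. By the Cauchy–Schwarz inequality, the pairs with neither index in $J$ contribute at most
$$\sqrt m\Big(\sum_{i,j\notin J}x_i^2x_j^2g_{ij}\Big)^{1/2}\le\sqrt{2mH}/\bar\ell.$$
The other pairs contribute at most $2(\sum_{i\in J}\sum_jg_{ij})^{1/2}$. Splitting the range of $j$ into $\lceil s/\bar\ell\rceil$ sets of size at most $\bar\ell$ bounds this double sum by $2H\lceil s/\bar\ell\rceil$. $\Box$

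### 5.2. Proof of Lemma 3.1

Let $F$ be the set of retained irrelevant variables. By joint normality, $\mathbf X_F$ is independent of $(\mathbf X_S,\boldsymbol\epsilon)$. We may therefore write
$$(\mathbf X_S,\boldsymbol\epsilon)=O(\mathbf X^0_S,\boldsymbol\epsilon^0),\tag{5.2}$$
where $O$ is Haar-distributed and independent of $(\mathbf X_S^0,\boldsymbol\epsilon^0,\mathbf X_F)$. Then $Q_U=OQ_U^0$ for $U\subset S$, so the weights of unmixed groups do not depend on $O$. Hence the ideal run, viewed as a sequence of labels $(U,z)$, is independent of $O$. Condition on this run and on $(\mathbf X_S^0,\mathbf X_F)$.

Consider one draw of the ideal run, at level $k$. Let $W_j^\circ$ be the total weight of the unmixed groups with $j$ members in the current partition. By (2.1), $W_1^\circ\le\omega$. Also $W_j^\circ<\omega$ for $2\le j<k$, because nothing was drawn at those levels in the current pass.

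A mixed group is the union of a group $G'$ of true clusters and a group $G''$ of irrelevant clusters. Let their vectors be $Ou_i$ and $v_j$. Its weight is at most
$$w(G')\,w(G'')\prod_{i,j}\psi(\sqrt n\,v_j^TOu_i).$$
By (2.3), the product equals
$$E_b\exp\Big\{\sqrt n\operatorname{tr}(OM)-24\sum b_{ij}^2\Big\},\qquad M=\sum b_{ij}u_iv_j^T,$$
with independent $b_{ij}$. The third property of groups gives $\|M\|_F^2\le16\sum b_{ij}^2$. By Lemma 5.2, the product has expectation at most one over $O$. The total weight $M_k$ of mixed groups with $k$ members therefore satisfies
$$E_OM_k\le\sum_{j=1}^{k-1}W_j^\circ W_{k-j}^\circ\le s\omega^2.$$

Restoring the mixed groups lowers the probability of each unmixed group, by at most $M_k/\omega$ in total. It lowers the probability of drawing nothing by at most $M_k/\omega$. The actual and ideal draws thus differ in total variation by at most $2M_k/\omega$. There are at most $ps$ draws. Coupling them one at a time gives a failure probability of at most $2ps^2\omega\le2p^{-3}$. $\Box$

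### 5.3. Proof of Lemma 3.2

Let $\mathcal V$ be a family of disjoint nonempty subsets of $S$. Call distinct $U,U'\in\mathcal V$ *adjacent* if $\Sigma_{UU'}\ne0$. There are at most $m$ ordered adjacent pairs. Define three symmetric block matrices whose blocks at adjacent pairs are
$$R_{UU'}=\Sigma_{UU}^{-1/2}\Sigma_{UU'}\Sigma_{U'U'}^{-1/2},\qquad \tilde R_{UU'}=\Sigma_{UU}^{-1/2}\hat\Sigma_{UU'}\Sigma_{U'U'}^{-1/2},\qquad \hat R_{UU'}=Q_U^TQ_{U'},$$
and whose other blocks are zero. The vector $(\Sigma_{UU}^{-1/2}X_U)_{U\in\mathcal V}$ has covariance $I+R$.

Call $\mathcal V$ *critical* if $\|R\|>1/2$ and no proper subfamily has this property. A critical family splits into two nonempty proper subfamilies. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks, so
$$\|I+R\|\le3.\tag{5.3}$$

*A uniform event.* Fix a critical family and a unit vector $v$. Apply Lemma 5.1(b) with $B$ equal to $vv^T$ restricted to the adjacent blocks. It gives $|v^T(\tilde R-R)v|\le1/14$ except with probability $2e^{-cn}$. Take a union bound over a $1/4$-net of size at most $9^s$, and over the at most $(s+1)^s$ families. With probability at least $1-1/p$,
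$$\|\tilde R-R\|\le1/7\quad\text{for every critical family.}\tag{5.4}$$
Assume (5.1) and (5.4) from now on.

*A stable partition contains no critical family.* Suppose that it contains the critical family $\{U_1,\dots,U_k\}$. By (5.1) and (5.4),
$$\|\hat R\|\ge\tfrac78\|\tilde R\|\ge\tfrac78\big(\tfrac12-\tfrac17\big)=\tfrac5{16}.$$
Take a unit eigenvector of $\hat R$ for an eigenvalue of largest modulus. Write its blocks as $x_iv_i$, with $x_i\ge0$ and $\|v_i\|=1$. Replace each $v_i$ by a net point $z_i$ within distance $1/7$. This changes the quadratic form by at most $\frac27\|\hat R\|$. With $u_i=Q_{U_i}z_i$, we obtain
$$\sum_{(i,j)\text{ adjacent}}x_ix_j|u_i^Tu_j|\ge\tfrac57\cdot\tfrac5{16}>\tfrac15.\tag{5.5}$$

By (5.1) and (5.3), the Gram matrix of the $u_i$ has norm at most $\frac87\cdot3\cdot\frac76=4$. Hence every nonempty subset of $\{(U_i,z_i)\}$ is a group. For $i\ne j$, put
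$$g_{ij}=\{n(u_i^Tu_j)^2/98-\log(7s^2)\}_+ .$$
Stability, (2.1) and (2.2) imply that, whenever $|J|\le2\bar\ell$,
$$\sum_{i<j;\ i,j\in J}g_{ij}\le1+14\bar\ell\log p+s\log36\le19\,\bar\ell\log p.$$
The last step uses $s\le\bar\ell\log p$. We also have $|u_i^Tu_j|\le\sqrt{98/n}\,\{\sqrt{g_{ij}}+\sqrt{\log(7s^2)}\}$, and the sum of $x_ix_j$ over adjacent pairs is at most $\sqrt m$. By Lemma 5.3, the left side of (5.5) is at most
$$\frac K{\sqrt n}\Big\{\sqrt{m\log s}+\sqrt{m\log p/\bar\ell}+\sqrt{s\log p}\Big\}.$$
For large $K_0$ this is less than $1/5$, a contradiction.

*Conclusion.* Every stable partition thus has $\|R\|\le1/2$. Let $Q$ be the concatenation of its matrices $Q_U$. By (5.1), the smallest eigenvalue of $Q^TQ$ is at least $\frac67\cdot\frac12\cdot\frac78=\frac38$. The columns of $Q$ span the range of $P_S$, so $\|Q^Tv\|^2\ge\frac38\|P_Sv\|^2$. $\Box$

### 5.4. Proof of Lemma 3.3

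A repetition is separating with probability at least
$$(d+1)^{-s}\{d/(d+1)\}^{ds}\ge\{e(d+1)\}^{-s},$$
independently of the data. With probability at least $1-1/p$ there is such a repetition, and we consider the first.

Take the partition produced by its ideal run, and perform Step 3 using only the true clusters. In the representation (5.2), each residual $\mathbf r=\mathbf y-P_A\mathbf y$ along this path is $O$ times a vector independent of $O$. The irrelevant clusters are also independent of $O$. By Lemma 5.1(c), with probability at least $1-p^{-3}$,
$$\|P_U\mathbf r\|^2/|U|\le20\|\mathbf r\|^2\log p/n\tag{5.6}$$
for all these residuals and all irrelevant clusters $U$. Assume (5.6), the conclusions of Lemmas 3.1 and 3.2, and $\|\boldsymbol\epsilon\|^2\le2n\sigma^2$.

The actual Step 3 follows this path until it first chooses an irrelevant cluster. If it never does so before reaching $S$, take $A_0=S$. Otherwise, let $A_0$ be the current set at that moment and $\mathbf r$ its residual. Then (5.6) also holds for every unused true cluster, while $P_U\mathbf r=0$ for the used ones. Lemma 3.2 gives
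$$\tfrac38\|P_S\mathbf r\|^2\le20\,|S\setminus A_0|\,\frac{\log p}n\,\{RSS(S)+\|P_S\mathbf r\|^2\}.$$
Here $\|P_S\mathbf r\|^2=RSS(A_0)-RSS(S)$ and $RSS(S)\le2n\sigma^2$. Since $n\ge K_0s\log p$, rearranging proves the lemma. $\Box$

### 5.5. Proof of Theorem 3.1

The operation count was given in Section 2.2. For $A\ne S$ with $|A|\le s$, put
$$v_A=(I-P_A)\mathbf X\beta^*,\qquad k_A=\max(|S\setminus A|,|A\setminus S|).$$
At most $(p+1)^{2k}$ such sets have $k_A=k$. Condition on $\mathbf X$ and apply chi-squared tail bounds. With probability at least $1-1/p$, all these sets satisfy
$$2\frac{(v_A^T\boldsymbol\epsilon)^2}{\|v_A\|^2}+\|(P_A-P_{A\cap S})\boldsymbol\epsilon\|^2\le K_2\sigma^2k_A\log p,\tag{5.7}$$
where $0/0=0$, and all sets with $|A|\le s$ satisfy $\|P_A\boldsymbol\epsilon\|^2\le K_2\sigma^2s\log p$. Since $P_S\succeq P_{A\cap S}$,
$$RSS(A)-RSS(S)=\|v_A\|^2+2v_A^T\boldsymbol\epsilon+\boldsymbol\epsilon^T(P_S-P_A)\boldsymbol\epsilon\ge\tfrac12\|v_A\|^2-K_2\sigma^2k_A\log p.\tag{5.8}$$

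The returned set $\hat A$ has $RSS(\hat A)\le RSS(A_0)$. Lemma 3.3 and (5.8) give $\|v_{\hat A}\|^2\le K\sigma^2s\log p$, where $v_S=0$. Now
$$\|\mathbf X(\hat\beta-\beta^*)\|^2=\|v_{\hat A}\|^2+\|P_{\hat A}\boldsymbol\epsilon\|^2,$$
and (5.1) yields the prediction bound.

Suppose next that $|S|=s$. Then $k_A=|S\setminus A|$, and (5.1) gives $\|v_A\|^2\ge\frac67nk_A\Delta$. By the condition on $\Delta$, the right side of (5.8) strictly exceeds $K_1\sigma^2k_A\log p$ for every $A\ne S$. Hence $A_0=S$ and $\hat A=S$.

Finally, for $j\in S$ and $A=S\setminus\{j\}$, the partial regression formula gives
$$(\hat\beta_j-\beta_j^*)/\beta_j^*=v_A^T\boldsymbol\epsilon/\|v_A\|^2.$$
By (5.7) and the condition on $\Delta$, this is less than one in absolute value. $\Box$

### 5.6. Proof of Theorem 3.2

*Construction.* Put
$$r=\big\lfloor\tfrac12\sqrt{s(d^*-3)}\big\rfloor,\qquad L=\lceil r/(d^*-3)\rceil,\qquad q=\lfloor p/L\rfloor,\qquad\kappa=1/(r+1).$$
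Then $rL\le s$, $r^2\ge sd^*/64$ and $q\ge\max(r^4,\sqrt p)$.

We use $q$ chains of $L$ predictors each. Any remaining predictors are independent standard normal variables under every law. Under $\mathbb P_0$, let $Y$, $V_a$ and $Z_{a,t}$, for $a\le q$ and $2\le t\le L$, be independent standard normal variables. Set $Z_{a,1}=Z_{a,L+1}=0$ and
$$X_{a,t}=Z_{a,t}-Z_{a,t+1}+\tau V_a1(t=L),\qquad1\le t\le L.$$
The covariance of $X$ is tridiagonal. The change of variables is invertible, since $V_a=\tau^{-1}\sum_tX_{a,t}$ and $Z_{a,t}=-\sum_{t'<t}X_{a,t'}$ for $t\le L$.

Let $A=\{a_1<\dots<a_r\}\subset\{1,\dots,q\}$, and let $[j]\in\{1,\dots,L\}$ be congruent to $j$ modulo $L$. Obtain $\mathbb P_A$ from $\mathbb P_0$ by setting
$$\operatorname{Cov}(X_{a_i,[j]},X_{a_j,[i]})=-\kappa\tau^2\quad(i\ne j),\qquad\operatorname{Cov}(Y,X_{a_i,L})=-\kappa\tau.$$
Each row of $\Sigma$ gains at most $\lceil r/L\rceil\le d^*-3$ nonzero entries.

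As $\tau\to0$, the covariance in the coordinates $(Z,V,Y)$ tends to $I-\kappa M_A$. Here $M_A$ is the adjacency matrix of the clique on $\{Y\}\cup\{V_a:a\in A\}$. The limit is positive definite, so $\mathbb P_A$ exists for small $\tau$. On the clique, the inverse of the limit is $(I+\mathbf 1\mathbf 1^T)/(1+\kappa)$. Hence $\sigma^2\to(1+\kappa)/2\le3/4$, and $\tau\beta^*_{a,t}\to-1/2$ for $a\in A$. The other chains are independent of these chains and of $Y$. This proves (a) and (b) for small $\tau$.

*Polynomials.* Let $D\le c\,sd^*(\log p)^2/n$, so that $D\le n$. Let $H_\alpha$ be the orthonormal Hermite polynomials in the $n$ copies of the coordinates $(Z,V,Y)$ and of any remaining predictors. The change of variables preserves degree, so
$$1+\sup_{\deg f\le D}\frac{(\bar Ef-E_0f)^2}{\operatorname{Var}_0f}=\sum_{|\alpha|\le D}(\bar EH_\alpha)^2.\tag{5.9}$$
The right side is a polynomial in the covariances of these coordinates. It therefore suffices to bound its limit as $\tau\to0$.

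Let $A$ and $A'$ be independent and uniform, and put $j=|A\cap A'|$. We use the standard Gaussian identity
$$\sum_\alpha z^{|\alpha|/2}\,E_AH_\alpha\;E_{A'}H_\alpha=\det(I-z\kappa^2M_AM_{A'})^{-n/2},\tag{5.10}$$
in which the terms of odd degree vanish. For small $z>0$, it is Parseval's identity for the likelihood ratios of the covariances $I-\sqrt z\kappa M_A$ and $I-\sqrt z\kappa M_{A'}$.

A closed walk that alternates between edges of the two cliques stays in their intersection, which is a clique on $j+1$ vertices. Thus
$$0\le\operatorname{tr}\{(M_AM_{A'})^i\}=j^{2i}+j\le2j^{2i}.$$
Expanding the logarithm of the determinant shows that the coefficients in (5.10) are at most those of $(1-z\kappa^2j^2)^{-n}$. For $i\le D/2$ we have $(2i)!/i!\le D^i$. The sum of the coefficients up to order $D/2$ is therefore at most
$$\sum_{i\le D/2}\frac{(2n\kappa^2j^2)^i}{i!}\le\sum_{i\ge0}\frac{(2nD\kappa^2j^2)^i}{(2i)!}\le\exp(j\kappa\sqrt{2nD})\le q^{j/3},$$
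provided that $c$ is small.

Since $E\binom jt\le\binom rt(r/q)^t$,
$$Eq^{j/3}\le\exp(r^2q^{-2/3})\le\exp(q^{-1/6})\le1+2p^{-1/12}.$$
For small $\tau$, (5.9) is thus at most $1+4p^{-1/12}$, which proves (c). $\Box$

### 5.7. Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.4.* Put $h=\lceil\log q/\log(d+1)\rceil$, $\rho=\eta/3$ and $\tau=\eta\delta/(4\sqrt{ns})$. Take $k$ complete $(d+1)$-ary trees of depth $h$. In each tree, give the leaves labels $j(v)\in\{1,\dots,q\}$, using every label.

Given an observation $(V,Y_0)$, draw independent standard normal variables $Z_v^\circ$ at the internal nodes, including the roots. Set $Z_v=Z_v^\circ$ at those nodes, and $Z_v=-\tau V_{j(v)}$ at the leaves. Output
$$X_v=Z_{\operatorname{parent}(v)}-\rho Z_v\quad(v\text{ not a root}),\qquad Y=\sum_{v\text{ a root}}Z_v+\tau\rho^hY_0.\tag{5.11}$$
There are at most $2k(d+1)^h\le2k(d+1)q$ predictors.

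Let $j_1,\dots,j_k$ be the support of $\theta^*$. In tree $i$, fix a path $v_0,\dots,v_h$ from the root to a leaf labelled $j_i$. Put $\beta^*_{v_t}=\rho^{t-1}$ for $1\le t\le h$, and set all other coefficients to zero. The sums along the paths telescope, so $Y=X^T\beta^*+\tau\rho^h\epsilon_0$. Thus $\sigma=\tau\rho^h\sigma_0$.

The target model is also defined by (5.11), except that along the path in tree $i$ we use
$$Z_{v_t}=Z_{v_t}^\circ-\tau\rho^{h-t}V_{j_i},\qquad0\le t<h.$$
The regression identity is unchanged. Given $(V,Y_0)$, this shifts $s$ standard normal coordinates. The Kullback–Leibler divergence for $n$ observations is at most $ns\tau^2/2$, so Pinsker's inequality bounds the total variation distance by $\delta$.

In the target model the shifts cancel along the paths. With $Z_{v_h}^\circ=0$,
$$X_{v_t}=Z^\circ_{v_{t-1}}-\rho Z^\circ_{v_t}.$$
Hence $\Sigma_{SS}$ is tridiagonal, $\|\Sigma_{SS}-I\|\le2\rho+\rho^2\le\eta$, and $X_S$ is independent of $V$. All variances lie between $1$ and $1+\rho^2+4\tau^2\le1+\eta$.

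An irrelevant $X_v$ is correlated with $X_S$ only if its parent is some path node $v_t$. There are $ds$ such variables, and each is correlated with at most two true variables. Its projection on the span of $X_S$ is
$$Z_{v_t}^\circ=\sum_{t'>t}\rho^{t'-t-1}X_{v_{t'}}.$$
The irrepresentable index is therefore at most $1/(1-\rho)\le1+\eta$.

For $\beta\in\mathbb R^p$, let $\theta_j$ be $\rho^{1-h}$ times the sum of $\beta_v$ over the leaves labelled $j$. This map sends $\beta^*$ to $\theta^*$. Let $a$ be the vector of coefficients of the internal $Z_v$ in $X^T(\beta-\beta^*)$. In the target model,
$$X^T(\beta-\beta^*)=a^TZ^\circ+\tau\rho^hV^T(\theta-\theta^*)-\zeta,$$
where $\zeta$ is a linear function of $V$ with $E\zeta^2\le s\tau^2\|a\|^2\le\|a\|^2$. Since $Z^\circ$ is independent of $V$,
$$\|\beta-\beta^*\|_\Sigma^2=\|a\|^2+E\{\tau\rho^hV^T(\theta-\theta^*)-\zeta\}^2\ge\tfrac12\tau^2\rho^{2h}\|\theta-\theta^*\|_\Omega^2.\tag{5.12}$$
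Dividing by $\sigma^2$ completes the proof. $\Box$

*Proof of Theorem 3.3.* Under the hypothesis, 3-SAT requires exponential time even for formulas with linearly many clauses and at most one satisfying assignment. This follows from the isolation theorem of Calabro, Impagliazzo, Kabanets and Paturi (2008) and the sparsification lemma of Impagliazzo, Paturi and Zane (2001).

Write each clause as the equation "sum of its literals $=1+u+2u'$", with new zero–one variables $u$ and $u'$. This preserves the number of solutions. Hence, for some $c_1>0$, time $O(2^{c_1N})$ does not suffice to decide whether such a system $Bx=b$, with at most one solution in $\{0,1\}^N$, has a solution.

Split $x$ into $s=\lceil N/g\rceil$ blocks of at most $g=\lfloor\log_2(d+1)\rfloor$ coordinates. Let $B_i$ contain the columns for block $i$, and let $\xi$ be a standard normal vector. For each assignment $\alpha$ to block $i$, put $V_{i,\alpha}=(B_i\alpha)^T\xi$, and put $Y_0=b^T\xi$. Rescale the system so that all variances are at most one.

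Apply (5.11) with $h=1$ and $\rho=1/6$, giving tree $i$ one leaf for each assignment to block $i$. Choose $\tau$ so that the total variation error is at most $1/10$ for the largest number of observations that the algorithm can read. The digits it reads can be simulated with polynomial overhead.

If the system has a solution, the target model satisfies (1.2), $\Sigma_{SS}=I$ and $\sigma=0$. By (5.12), any exact representation of $Y$ has coefficients that sum to one in each tree. If it uses at most $s$ predictors, it selects one leaf per tree, and these leaves solve the system. Uniqueness of the solution gives $\Delta>0$.

An algorithm as in the theorem would therefore find the solution with probability greater than $1/2$, and its answer can be checked. Since $p=O(N)$ and $(d+1)^{cs}=O(2^{2cN})$, this is a contradiction when $c$ is small enough. $\Box$
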